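# A Nearly-Tight Space Bound for One-Pass Sparse Regression with $\ell_\infty$ Guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $A\in\mathbb Z^{n\times d}$ have full column rank, let $b\in\mathbb Z^n$, and let $x^*$ minimize $\|Ax-b\|_2$. The $\ell_\infty$ guarantee asks for a vector $x'$ with
$$\|x'-x^*\|_\infty\le \frac{\epsilon}{\sqrt d}\cdot\|Ax^*-b\|_2\cdot\|A^\dagger\|.$$
The dense sketches used for this guarantee hold at least $d^2$ numbers, even when $A$ is sparse.

We study the memory that a randomized algorithm must carry from row to row when the rows arrive once, are fixed in advance, and have $O(\log n)$-bit entries. For rows with at most $k$ nonzeros, where $2\le k\le d$ and $0<\epsilon\le1$, we show that the answer is
$$\min\{d^2,\ \epsilon^{-1}\sqrt k\,d^{3/2}\}$$
bits, up to polylogarithmic factors. The upper bound needs no assumption on the condition number, and the lower bound holds already for condition number $2$. The algorithm samples rows and uses a small dense sketch to record the error of the sample.

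In the same model, we obtain nearly-tight bounds for tensor product rows of any fixed order, and for estimating $\|Ax\|_2^2$ at a fixed query $x$. The latter bound interpolates between the known bounds for graph Laplacians and for general positive semidefinite matrices. Row deletions can be supported at the cost of one factor of the condition number.

## 1 Introduction

In a least-squares problem $\min_x\|Ax-b\|_2$, the individual coefficients of the solution $x^*$ are often the quantities of interest. A subspace embedding of distortion $\epsilon$ yields a vector $x'$ with
$$\|x'-x^*\|_2\le O(\epsilon)\cdot\|Ax^*-b\|_2\cdot\|A^\dagger\|,\tag{1}$$
which allows the entire error to fall on one coefficient. Price, Song and Woodruff [PSW17] introduced the stronger $\ell_\infty$ guarantee
$$\|x'-x^*\|_\infty\le \frac{\epsilon}{\sqrt d}\cdot\|Ax^*-b\|_2\cdot\|A^\dagger\|.\tag{2}$$
Song, Ye, Yin and Zhang [SYYZ23] proposed to derive (2) from the oblivious coordinate-wise embedding (OCE) property of [SY21], using a dense sketch $S$ with $\epsilon^{-2}d\log^3(n/\delta)$ rows.

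As [PSW17] explain, the reason to sketch is to save memory and passes. With repeated access to the data, an iterative solver reaches any accuracy quickly. But the sketched matrix $SA$ has at least $\epsilon^{-2}d^2$ entries. When the data arrive row by row, this is no smaller than the pair $(A^\top A,A^\top b)$, which determines $x^*$ exactly.

For the weaker guarantee (1), sparsity helps a great deal. If each row has $k$ nonzeros, online row sampling needs only $\widetilde O(\epsilon^{-2}kd)$ space [CMP16, GKP+26]. To deduce (2) in this way, one has to take distortion $\epsilon/\sqrt d$, and the space becomes $\widetilde O(\epsilon^{-2}kd^2)$. This suggests a version of the density question of [SYYZ23] that does not depend on the choice of algorithm:

*Does the $\ell_\infty$ guarantee require a summary as large as a dense $d\times d$ matrix, even for sparse data?*

We show that it does not, and we determine the required size for every sparsity. Throughout, entries are integers of absolute value $n^{O(1)}$ and the stream is fixed in advance. *Memory* means the number of bits kept between consecutive rows. The notation $\widetilde O$ hides factors polylogarithmic in $n/\delta$.

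**Theorem 1.1** (Nearly-tight bound for sparse rows). *Let $2\le k\le d$, $\epsilon\in(0,1]$ and $\delta\in(0,0.1]$. Suppose that $A$ has full column rank and at most $k$ nonzeros per row.*

1. *There is a one-pass, polynomial-time algorithm with $\widetilde O(\min\{d^2,\epsilon^{-1}\sqrt k\,d^{3/2}\})$ bits of memory whose output $x'$ has the following property. For each fixed $u\in\mathbb R^d$, with probability at least $1-\delta$,*
$$|\langle u,x'-x^*\rangle|\le\frac{\epsilon}{\sqrt d}\cdot\|Ax^*-b\|_2\cdot\|(A^\dagger)^\top u\|_2.\tag{3}$$
*In particular, (2) holds with probability at least $1-d\delta$.*

2. *For all sufficiently large $d$, a one-pass algorithm that meets the bound (2) on each fixed coordinate with probability $0.9$ needs $\Omega(\min\{d^2,\epsilon^{-1}\sqrt k\,d^{3/2}\})$ bits. This holds even if $n\le d^2$ and $\|A\|\|A^\dagger\|\le2$.*

For constant $\epsilon$, the bound is the geometric mean of $kd$, which suffices for (1), and $d^2$, which suffices for the exact solution. It is polynomially smaller than $d^2$ whenever $k\le d^{1-\Omega(1)}$. To our knowledge, no subquadratic bound for (2) was known for general sparse rows.

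The same method settles a question about quadratic forms. Andoni et al. [ACK+16] asked how many bits are needed to estimate $x^\top Gx$ within a factor $1\pm\gamma$ at a fixed query $x$. For positive semidefinite $G\in\mathbb R^{d\times d}$, they showed that the answer is $\widetilde\Theta(d/\gamma^2)$. For graph Laplacians it is $\widetilde\Theta(d/\gamma)$ [ACK+16, JS18]. This size can be attained by a subgraph [CGP+18, LWZ25] and in one pass [DGL+25]. The Laplacian upper bounds rely on expander decompositions. The next theorem contains both sizes as special cases, and its proof uses no graph structure.

**Theorem 1.2** (Quadratic forms). *Let $2\le k\le d$ and $\gamma\in(0,1/3]$, and let $A$ have at most $k$ nonzeros per row. In one pass, using*
$$\widetilde O\big(\min\{d^2,\ \gamma^{-2}d,\ \gamma^{-1}\sqrt k\,d\}\big)$$
*bits of memory, one can build a summary that estimates $\|Ax\|_2^2$ within a factor $1\pm\gamma$, with probability $1-\delta$ for each fixed $x$. Every summary with success probability $2/3$, however it is computed, needs $\Omega(\min\{d^2,\gamma^{-2}d,\gamma^{-1}\sqrt k\,d\})$ bits.*

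**Remark 1.3.** The upper bounds use only that each row has a description of $O(k\log n)$ bits. For rows that are tensor products of a fixed number $q\ge2$ of vectors of equal dimension, the memory needed for (2) is $\widetilde\Theta(\min\{d^2,\epsilon^{-1}d^{3/2+1/(2q)}\})$ (Theorem A.2). Deletions can be handled with one extra factor of a known bound on the condition number (Theorem B.1). Randomness is essential: for $\epsilon\le1/3$, deterministic algorithms need $\Omega(d^2)$ bits already when $k=2$ (Theorem A.3).

**Technique.** Write $A=\Phi B$, where $B^\top B\approx A^\top A$ and $\|\Phi\|_F^2=\widetilde O(d)$. For a residual $r=Ax-b$, a sample of $\widetilde O(d/\eta^2)$ rows estimates $\Phi^\top r$ with an error vector of norm $O(\eta)\|r\|_2$. We apply an OCE with $m$ rows *to this error vector*. In any fixed direction, the remaining error is about $\eta\|r\|_2/\sqrt m$. The two accuracies multiply, while the two costs, $kd/\eta^2$ and $md$, add. Balancing the costs at $\eta/\sqrt m=\gamma$ gives $\sqrt k\,d/\gamma$.

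The factorization depends on the whole input, yet each row of $\Phi$ must be sketched when it arrives. We resolve this by expressing each row in terms of rows that have already been stored. The coordinate system then only grows, and earlier coefficients never need revision.

The stored rows are chosen by the online sampling of Cohen, Musco and Pachocki [CMP16], and their number is bounded by the argument of Woodruff and Yasuda [WY22]. Reducing the variance of a sample with side information is central to [ACK+16, JS18], where that information is the vertex degrees. Our decoder uses a fresh sketch in each iteration, as in [PW16]. Our hard instance extends the bipartite blocks used for graphs in [ACK+16, DGL+25].

**Roadmap.** Section 2 fixes the model and collects tools. Section 3 reduces the $\ell_\infty$ guarantee to a coordinate-wise oracle and constructs the oracle. Section 4 proves the lower bounds. Section 5 completes the proofs of the main theorems, and Section 6 concludes.

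## 2 Preliminary

We write $[n]=\{1,\dots,n\}$ and use $e_i$ for a standard basis vector. For a matrix, $\|\cdot\|$ is the spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $\dagger$ denotes the pseudoinverse. Rows of a matrix are treated as column vectors. If $A$ has full column rank, then $\|(A^\dagger)^\top u\|_2^2=u^\top(A^\top A)^{-1}u$.

For $H\succeq0$, define
$$\operatorname{lev}_H(v):=\sup_x\,\big(2\langle v,x\rangle-x^\top Hx\big).$$
This equals $v^\top H^\dagger v$ if $v\in\operatorname{range}(H)$, and $+\infty$ otherwise. From the definition,
$$H\preceq cH'\quad\Longrightarrow\quad\operatorname{lev}_{H'}(v)\le c\operatorname{lev}_H(v).\tag{4}$$

### 2.1 Streaming model

The algorithm knows $n\ge d$ and the bound on the entries. Rows have *length $k$* if each arrives as a string of $O(k\log n)$ bits from which a fixed polynomial-time rule computes it. Rows with $k$ nonzeros have length $k$, and appending the response $b_t$ does not change this.

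Processing a row and producing the output may use polynomial time and scratch space. Scratch space is erased before the next row. Our upper bounds count all stored random bits. Our lower bounds for randomized algorithms allow free shared randomness and unlimited computation.

### 2.2 Coordinate-wise embedding and coordinate-wise oracle

A random matrix $S\in\mathbb R^{m\times n}$ is a $(\beta,\delta,n)$-OCE [SY21, SYYZ23] if, for fixed $g,h$, the error $|\langle Sg,Sh\rangle-\langle g,h\rangle|$ exceeds $\beta\|g\|_2\|h\|_2/\sqrt m$ with probability at most $\delta$. We need only the following consequence, which does not refer to a sketching matrix.

**Definition 2.1** (Coordinate-wise oracle). Let $A\in\mathbb R^{n\times d}$ and $M\in\mathbb R^{n\times D}$. A random map $F:\mathbb R^D\to\mathbb R^d$ is a *$(\gamma,\delta)$-oracle for $(A,M)$* if, for all fixed $y$ and $z$,
$$\Pr\big[\,|\langle y,F(z)\rangle-\langle Ay,Mz\rangle|>\gamma\|Ay\|_2\|Mz\|_2\,\big]\le\delta.$$

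An OCE gives the oracle $F(z)=(SA)^\top SMz$ with $\gamma=\beta/\sqrt m$. We will construct a much smaller one.

### 2.3 Probability tools

**Lemma 2.2** (Sign matrices [Ach03]). *Let $R\in\{\pm1/\sqrt m\}^{m\times N}$ have independent uniform entries. For fixed $g,h$ and $\alpha\in(0,1]$,*
$$\Pr\big[\,|\langle Rg,Rh\rangle-\langle g,h\rangle|>\alpha\|g\|_2\|h\|_2\,\big]\le4e^{-m\alpha^2/12}.$$

This is the norm bound of [Ach03] applied to $g+h$ and $g-h$, for unit vectors $g,h$.

**Lemma 2.3** (Matrix Freedman inequality [Tro11]). *Let $Z_t$ be a martingale of symmetric $D\times D$ matrices, with $Z_0=0$ and increments $X_t$. Suppose that $\|X_t\|\le\nu$ and $\sum_t\mathbb E_{t-1}X_t^2\preceq\nu I$ almost surely. Then*
$$\Pr[\exists t:\|Z_t\|\ge\tau]\le2D\exp\Big(-\frac{\tau^2}{2\nu(1+\tau/3)}\Big).$$

**Lemma 2.4** ([Ver18, Theorem 4.4.5]). *There is a constant $C_0\ge1$ such that a uniform $W\in\{\pm1\}^{\ell\times\ell}$ satisfies $\|W\|^2\le C_0\ell$ with probability at least $1-2e^{-\ell}$.*

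**Lemma 2.5** (Index problem; see [KNR99]). *Alice holds $K$ uniform random bits and sends one message to Bob, who holds an independent uniform index. If Bob finds the indexed bit with probability at least $2/3$, then the message has $\Omega(K)$ bits, even with shared randomness.*

### 2.4 Online leverage scores

**Lemma 2.6** (After [WY22]). *Let $v_1,\dots,v_T\in\mathbb Z^D$ and $G_t=\sum_{i\le t}v_iv_i^\top$. Then*
$$\sum_{t=1}^T\min\{1,\operatorname{lev}_{G_{t-1}}(v_t)\}\le D+2D\ln(1+\operatorname{tr}G_T).$$

*Proof.* Consider the product of the nonzero eigenvalues of $G_t$. If $v_t\in\operatorname{range}(G_{t-1})$, step $t$ multiplies it by $1+\operatorname{lev}_{G_{t-1}}(v_t)$. Otherwise the step multiplies it by the squared distance from $v_t$ to that range.

There are at most $D$ steps of the second kind. The product of their factors is the Gram determinant of linearly independent integer vectors, so it is at least $1$. Hence the factors of the first kind have product at most $(1+\operatorname{tr}G_T)^D$. The claim follows from $\min\{1,s\}\le2\ln(1+s)$. ∎

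## 3 $\ell_\infty$ guarantee via coordinate-wise oracles

We first show that a preconditioner, a rough solution and a few independent oracles suffice. Least squares is the case $f=0$ of the next lemma.

**Lemma 3.1** (Core lemma). *Let $A\in\mathbb R^{n\times d}$ have full column rank, and let $b\in\mathbb R^n$ and $f\in\mathbb R^d$. Put*
$$M=[A\ \ b],\qquad x^*=(A^\top A)^{-1}(A^\top b+f),\qquad\rho=\|Ax^*-b\|_2.$$
*Fix $H$ and $x_0$ such that*
$$\tfrac12A^\top A\preceq H\preceq\tfrac32A^\top A,\qquad\|H^{1/2}(x_0-x^*)\|_2\le25\rho.$$
*Let $\gamma\le1/(6\sqrt d)$ and $J=\lceil\log_2(1/\gamma)\rceil$. Given independent $(\gamma,\delta)$-oracles $F_1,\dots,F_J$ for $(A,M)$, define*
$$x_j=x_{j-1}-\tfrac34H^{-1}\big(F_j(x_{j-1},-1)-f\big).$$
*Then for each fixed $u$, with probability at least $1-J(d+1)\delta$,*
$$|\langle u,x_J-x^*\rangle|\le150\,\gamma\rho\,\|(A^\dagger)^\top u\|_2.$$

*Proof.* Define
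$$\psi_j=H^{1/2}(x_j-x^*),\qquad Q=I-\tfrac34H^{-1/2}A^\top AH^{-1/2},$$
$$\xi_j=H^{-1/2}\big(F_j(x_{j-1},-1)-A^\top(Ax_{j-1}-b)\big).$$
The eigenvalues of $H^{-1/2}A^\top AH^{-1/2}$ lie in $[2/3,2]$, so $\|Q\|\le1/2$. Since $A^\top(Ax-b)-f=A^\top A(x-x^*)$, we have
$$\psi_j=Q\psi_{j-1}-\tfrac34\xi_j.\tag{5}$$

Condition on $F_1,\dots,F_{j-1}$, which fixes $x_{j-1}$. For a fixed vector $g$, apply Definition 2.1 with $y=H^{-1/2}g$. With probability at least $1-\delta$,
$$|\langle g,\xi_j\rangle|\le\sqrt2\gamma\|g\|_2\|Ax_{j-1}-b\|_2\le\sqrt2\gamma\|g\|_2\big(\rho+\sqrt2\|\psi_{j-1}\|_2\big).\tag{6}$$
Let $g_0=H^{-1/2}u$. At step $j$ we use (6) for $g=e_1,\dots,e_d$ and for $g=Q^{J-j}g_0$. None of these vectors depends on the oracles. By a union bound, all these inequalities hold with the stated probability.

On this event, $\|\psi_j\|_2\le25\rho$ for every $j$. Indeed, if this holds for $j-1$, then the last factor in (6) is at most $37\rho$, and
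$$\|\psi_j\|_2\le\tfrac{25}{2}\rho+\tfrac34\sqrt{2d}\,\gamma\cdot37\rho\le25\rho.$$
Unrolling (5) now gives
$$\begin{aligned}|\langle g_0,\psi_J\rangle|&\le|\langle Q^Jg_0,\psi_0\rangle|+\tfrac34\sum_{j=1}^J|\langle Q^{J-j}g_0,\xi_j\rangle|\\&\le\big(25\cdot2^{-J}+\tfrac34\cdot2\cdot37\sqrt2\,\gamma\big)\rho\|g_0\|_2\\&\le104\,\gamma\rho\|g_0\|_2,\end{aligned}$$
where the second step uses (6) and $\|Q\|\le1/2$, and the last uses $2^{-J}\le\gamma$. Finally, $\langle g_0,\psi_J\rangle=\langle u,x_J-x^*\rangle$ and $\|g_0\|_2\le\sqrt2\|(A^\dagger)^\top u\|_2$. ∎

**Remark 3.2.** The proof of [SYYZ23, Lemma 3.1] applies the OCE property of $S$ to a vector that involves $(U^\top S^\top SU)^{-1}$, where $U$ is an orthonormal basis for the columns of $A$. That vector depends on $S$, while the property covers only vectors fixed in advance. We do not use that lemma. The independent oracles above avoid this dependence.

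### 3.1 Sketching the sampling error

Suppose that $A=\Phi B$, where $\Phi\in\mathbb R^{n\times N}$ and $\|\Phi\|_F^2\le\Lambda$. Let $a_t$, $\phi_t$ and $v_t$ be the rows of $A$, $\Phi$ and $M$. Fix $\eta>0$ and integers $L\ge1$ and $m\ge48L$. To allow for rounding, let $\widetilde\phi_t$ be any fixed vectors with
$$\|\widetilde\phi_t-\phi_t\|_2\le\eta/\sqrt{mn^3}.\tag{7}$$
Let $p_t$ be the smallest number in $\{1,\frac12,\frac14,\dots\}$ that is at least $\min\{1,\|\phi_t\|_2^2/\eta^2+1/n\}$. Then $\sum_tp_t\le2(\Lambda/\eta^2+1)$.

**Definition 3.3** (Corrected sample). Sample row $t$ with probability $p_t$, pairwise independently. Put $w_t=1/p_t$ if the row is sampled and $w_t=0$ otherwise. Independently draw $R\in\{\pm1/\sqrt m\}^{m\times N}$ as in Lemma 2.2. A *corrected sample* consists of the sampled rows of $A$ and $M$ with their weights, the matrix $R$, and
$$Y=\sum_{t=1}^n(1-w_t)\,R\widetilde\phi_t\,v_t^\top\in\mathbb R^{m\times D}.$$
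It is discarded if it contains more than $n_0:=20(\Lambda/\eta^2+1)$ sampled rows.

Take $L$ independent corrected samples. Given $z$, choose the one with the smallest $\|Yz\|_2$ among those not discarded, and return
$$F(z)=\sum_tw_t\langle v_t,z\rangle a_t+B^\top R^\top Yz.\tag{8}$$
If all are discarded, return $0$.

**Lemma 3.4.** *For fixed $y$ and $z$, with probability at least $1-2^{-L}-8Le^{-L}$,*
$$|\langle y,F(z)\rangle-\langle Ay,Mz\rangle|\le19\,\eta\sqrt{L/m}\cdot\|By\|_2\|Mz\|_2.$$

*Proof.* Put $r=Mz$. For each corrected sample, define
$$\zeta=\sum_t(1-w_t)r_t\phi_t,\qquad\widetilde\zeta=\sum_t(1-w_t)r_t\widetilde\phi_t.$$
Then $Yz=R\widetilde\zeta$. Since $a_t=B^\top\phi_t$, we also have $A^\top r=\sum_tw_tr_ta_t+B^\top\zeta$. The error of (8) in direction $y$ is therefore
$$\big(\langle RBy,R\widetilde\zeta\rangle-\langle By,\widetilde\zeta\rangle\big)+\langle By,\widetilde\zeta-\zeta\rangle.\tag{9}$$

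By (7), $|1-w_t|\le n$ and Cauchy–Schwarz, $\|\widetilde\zeta-\zeta\|_2\le\eta\|r\|_2/\sqrt m$. By pairwise independence,
$$\mathbb E\|\zeta\|_2^2=\sum_t(1/p_t-1)\|\phi_t\|_2^2r_t^2\le\eta^2\|r\|_2^2.$$
Markov's inequality shows that $\|\widetilde\zeta\|_2>3\eta\|r\|_2$ has probability at most $1/4$. It also shows that a sample is discarded with probability at most $1/10$. Except with probability $2^{-L}$, some surviving sample thus has $\|\widetilde\zeta\|_2\le3\eta\|r\|_2$.

Now condition on all the weights, which fixes every $\widetilde\zeta$. Apply Lemma 2.2 with $\alpha=\sqrt{12L/m}\le1/2$ to the pairs $(\widetilde\zeta,\widetilde\zeta)$ and $(By,\widetilde\zeta)$ in all $L$ samples. The total failure probability is at most $8Le^{-L}$.

The first pairs give $\frac12\|\widetilde\zeta\|_2^2\le\|Yz\|_2^2\le\frac32\|\widetilde\zeta\|_2^2$ in every sample. Hence the chosen sample has $\|\widetilde\zeta\|_2\le3\sqrt3\,\eta\|r\|_2$. The second pairs then bound (9) in absolute value by
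$$\big(3\sqrt3\,\alpha+1/\sqrt m\big)\eta\|By\|_2\|r\|_2\le19\,\eta\sqrt{L/m}\,\|By\|_2\|r\|_2.\qquad∎$$

### 3.2 Online factorization

To maintain $Y$ in one pass, we need to know $\phi_t$ when row $t$ arrives.

**Lemma 3.5.** *Let $M\in\mathbb Z^{n\times D}$, of any rank, have rows of length $k$, where $D\le n+1$. There is a one-pass procedure that outputs a vector $\phi_t$ at time $t$ and ends with a matrix $B$, such that $M=\Phi B$. With probability at least $1-\delta$:*

1. *$\frac12M^\top M\preceq B^\top B\preceq\frac32M^\top M$.*
2. *$B$ has at most $N=O(D\log n\log(n/\delta))$ rows and is stored in $\widetilde O(kD)$ bits.*
3. *$\|\Phi\|_F^2\le\Lambda=O(D\log n)$.*

*Proof.* Let $c=14\ln(2nD/\delta)$. We maintain a list of rows $B_t$, starting from the empty list. Write $H_t=B_t^\top B_t$ and $G_t=\sum_{i\le t}v_iv_i^\top$. Zero rows are skipped and receive $\phi_t=0$.

For a nonzero row $v_t$, let $q_t$ be the smallest number in $\{1,\frac14,\frac1{16},\dots\}$ that is at least $\min\{1,c\operatorname{lev}_{H_{t-1}}(v_t)\}$. With probability $q_t$, append the integer row $v_t/\sqrt{q_t}$. Then output
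$$\phi_t=B_tH_t^\dagger v_t,$$
with zeros in the coordinates of all rows appended later. Put $B=B_n$.

A row outside $\operatorname{range}(H_{t-1})$ is always appended, so $v_t\in\operatorname{range}(H_t)$. Consequently $B^\top\phi_t=H_tH_t^\dagger v_t=v_t$, whatever arrives afterwards.

*Part 1.* Fix $T\le n$. For $t\le T$, put $y_t=(G_T^\dagger)^{1/2}v_t$ and consider the martingale
$$Z_t=(G_T^\dagger)^{1/2}(H_t-G_t)(G_T^\dagger)^{1/2},$$
stopped when its norm first exceeds $1/2$. If it has not stopped by time $t-1$, then $H_{t-1}\preceq\frac32G_T$. By (4), $\|y_t\|_2^2\le\frac32\operatorname{lev}_{H_{t-1}}(v_t)$.

If $q_t=1$, the increment is zero. Otherwise $\|y_t\|_2^2/q_t\le\nu:=3/(2c)$. The increment then has norm at most $\nu$ and conditional second moment at most $\nu y_ty_t^\top$. Since $\sum_{t\le T}y_ty_t^\top\preceq I$, Lemma 2.3 bounds the probability of stopping by $2De^{-c/14}=\delta/n$. A union bound over $T$ gives, with probability at least $1-\delta$,
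$$\tfrac12G_T\preceq H_T\preceq\tfrac32G_T\qquad\text{for all }T\le n.\tag{10}$$
We assume (10) from now on.

*Part 2.* Since $q_t\le4c\operatorname{lev}_{H_{t-1}}(v_t)$, each appended row satisfies $\operatorname{lev}_{H_{t-1}}(v_t/\sqrt{q_t})\ge1/(4c)$. Also $\operatorname{tr}H_n\le\frac32\operatorname{tr}G_n\le n^{O(1)}$. Lemma 2.6, applied to the rows of $B$, bounds their number by $O(cD\log n)$. Each is stored as the description of $v_t$ and the integer $1/q_t\le\operatorname{tr}H_n$.

*Part 3.* By (4) and (10),
$$\|\phi_t\|_2^2=\operatorname{lev}_{H_t}(v_t)\le2\operatorname{lev}_{G_t}(v_t)\le2\min\{1,\operatorname{lev}_{G_{t-1}}(v_t)\},$$
where the last step uses $G_t\succeq v_tv_t^\top$ and $G_t\succeq G_{t-1}$. Now apply Lemma 2.6 to the rows of $M$. ∎

## 4 Space lower bound for sparse rows

### 4.1 The hard matrix

Let $s$ and $\ell$ be positive integers such that $s^2$ divides $\ell$ and $\ell\le d/2$. Partition $[\ell]$ into groups of size $s^2$. Given $W\in\{\pm1\}^{\ell\times\ell}$, form one row for each $i\in[\ell]$ and each group $g$:
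$$s\,e_i+\sum_{j\in g}W_{ij}\,e_{\ell+j}\in\mathbb Z^{2\ell}.$$
Each row has $s^2+1$ nonzeros. If $W_g$ denotes the columns of $W$ in group $g$, the Gram matrix of these rows is
$$G_W=\begin{pmatrix}\ell I&sW\\ sW^\top&\bigoplus_gW_g^\top W_g\end{pmatrix}.\tag{11}$$
All its diagonal entries equal $\ell$. Since it is positive semidefinite, its norm is at most the sum of the norms of its two diagonal blocks. Thus $\|G_W\|\le\ell+\|W\|^2$.

Alice takes $\lfloor d/(2\ell)\rfloor$ independent uniform matrices $W$ and places their rows on disjoint sets of columns. Her matrix has at most $d^2/4$ rows and encodes at least $d\ell/4$ uniform bits. Bob is given a uniform block and a uniform position $(i,j)$, and wants $W_{ij}$. If a summary lets him succeed with probability $2/3$, then it has $\Omega(d\ell)$ bits by Lemma 2.5.

### 4.2 Lower bound for quadratic forms

*Proof of the lower bound in Theorem 1.2.* Let
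$$s=\Big\lfloor\min\big\{\sqrt{k-1},\ 1/(3\gamma),\ \sqrt{d/2}\big\}\Big\rfloor\ge1.$$
Let $\ell$ be the largest multiple of $s^2$ that is at most $\min\{d/2,s/(3\gamma)\}$. It is positive, and hence at least half of this minimum.

Bob queries $e_i+e_{\ell+j}$ in his block. By (11), the true answer is $2\ell+2sW_{ij}$. The permitted error is at most $4\gamma\ell<2s$, so he learns $W_{ij}$. Finally, $d\ell=\Omega(\min\{d^2,\gamma^{-2}d,\gamma^{-1}\sqrt k\,d\})$. ∎

### 4.3 Lower bound for regression

*Proof of Theorem 1.1, Part 2.* Put $\gamma=\epsilon/\sqrt d$ and $c=1/(366C_0)$, with $C_0$ from Lemma 2.4. Let $s=\max\{1,\lfloor c\sqrt{k-1}\rfloor\}$. For large $d$ we have $s^2\le\min\{d/2,cs/\gamma\}$. Let $\ell$ be the largest multiple of $s^2$ not exceeding this minimum. Then
$$\ell=\Omega\big(\min\{d,\ \epsilon^{-1}\sqrt{kd}\}\big),$$
so it suffices to show that Bob can find his bit.

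Alice streams her rows with response $0$ and sends the memory to Bob. Let $T=\lceil10\sqrt{C_0\ell}\rceil$. Bob appends the $d$ rows of $T\cdot I_d$. The row for column $i$ of his block has response $T$, and the others have response $0$. The resulting problem has at most $d^2$ rows, and
$$\|Ax^*-b\|_2\|A^\dagger\|\le\|b\|_2/T=1.\tag{12}$$

Since $\ell=\Omega(\sqrt d)$, Lemma 2.4 shows that, with probability $0.99$, every block satisfies $\|W\|^2\le C_0\ell$. Assume this event. The eigenvalues of $A^\top A$ then lie in $[T^2,T^2+2C_0\ell]$, so the condition number of $A$ is at most $2$.

In Bob's block, put
$$E=\frac{G_W-\ell I}{T^2+\ell},\qquad\theta=\frac{T^2}{T^2+\ell}\ge\frac12,\qquad\tau=\frac{s}{T^2+\ell}.$$
Then $\|E\|\le1/100$, and the restriction of $x^*$ to this block is
$$\theta(I+E)^{-1}e_i=\theta\,(e_i-Ee_i+h),\qquad h=E(I+E)^{-1}Ee_i.$$
By (11), $Ee_i$ has the entry $\tau W_{ij}$ in position $\ell+j$ for each $j$, and is zero elsewhere. Therefore $\|h\|_2\le\tau\sqrt\ell/99$. It follows that $|h_{\ell+j}|\le\tau/4$ for at least $99\%$ of the indices $j$.

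For each such $j$, the coordinate $x^*_{\ell+j}$ has sign $-W_{ij}$ and
$$|x^*_{\ell+j}|\ge\frac38\tau\ge\frac38\cdot\frac{s}{122C_0\ell}>\gamma,$$
where the second step uses $T^2+\ell\le122C_0\ell$ and the last uses $\ell\le cs/\gamma$. By (12), the permitted error is at most $\gamma$. Bob therefore recovers $W_{ij}$ with probability at least $0.9-0.01-0.01>2/3$. ∎

## 5 Put things together

**Lemma 5.1** (One-pass oracles). *Let $M$ be as in Lemma 3.5, with $k\le D$, and let $n^{-O(1)}\le\gamma\le1$. In one pass, using $\widetilde O(kD+J\sqrt k\,D/\gamma)$ bits, one can build $B$ and $F_1,\dots,F_J$ with the following property. The factorization succeeds with probability at least $1-\delta$. Conditioned on any successful run of it, the $F_j$ are independent $(\gamma,\delta)$-oracles for $(M,M)$.*

*Proof.* Run Lemma 3.5, halting if one of its size bounds is exceeded, and pad $B$ with zero rows up to $N$ rows. Set
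$$L=O(\log(1/\delta)),\qquad\eta^2=\gamma\sqrt k,\qquad m=\lceil600L\sqrt k/\gamma\rceil,$$
with $L$ large enough that $2^{-L}+8Le^{-L}\le\delta$. For each oracle, maintain $L$ corrected samples with $A=M$. They use fresh randomness that is independent of the factorization. At time $t$ we know $v_t$ and $\phi_t$, so we can compute $p_t$, make the sampling decisions and update each $Y$. We obtain $\widetilde\phi_t$ by rounding to a fixed binary grid fine enough for (7).

Conditioning on a successful factorization fixes $\Phi$ and $B$, and gives $\|By\|_2\le\sqrt{3/2}\,\|My\|_2$. Since $19\eta\sqrt{3L/(2m)}\le\gamma$, Lemma 3.4 gives the oracle property.

The matrix $B$ takes $\widetilde O(kD)$ bits. Each corrected sample holds at most $n_0$ rows, which take $\widetilde O(kD/\eta^2+k)=\widetilde O(\sqrt k\,D/\gamma)$ bits. The signs of $R$ take $mN$ bits. The entries of $\sqrt m\,Y$ lie on the rounding grid and take $\widetilde O(1)$ bits each. Thus $R$ and $Y$ together take $\widetilde O(mD)=\widetilde O(\sqrt k\,D/\gamma)$ bits. ∎

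*Proof of Theorem 1.1, Part 1.* Let $M=[A\ \ b]$. If $\epsilon\le\sqrt{k/d}$, store $M^\top M$ in $O(d^2\log n)$ bits and solve exactly.

Otherwise apply Lemma 5.1 with $\gamma=\epsilon/(150\sqrt d)$, $J=\lceil\log_2(1/\gamma)\rceil$ and failure probability $\delta/(1+J(d+1))$. Since $k\le d$ and $\epsilon\le1$, the memory is $\widetilde O(\epsilon^{-1}\sqrt k\,d^{3/2})$. Condition on a successful factorization. The first $d$ coordinates of each $F_j$ form an oracle for $(A,M)$.

It remains to supply $H$ and $x_0$ for Lemma 3.1, which we do for any $f$. Write $B=[B_A\ \ B_b]$, and set
$$H=B_A^\top B_A,\qquad x_0=H^{-1}(B_A^\top B_b+f).$$
The required bounds on $H$ follow from Lemma 3.5. Let $z^*=(x^*,-1)$, so that $f=A^\top Mz^*$ and $\|Mz^*\|_2=\rho$. For every $y$,
$$|\langle y,H(x_0-x^*)\rangle|=|(y,0)^\top(M^\top M-B^\top B)z^*|\le\tfrac12\|Ay\|_2\,\rho\le\|H^{1/2}y\|_2\,\rho.$$
Hence $\|H^{1/2}(x_0-x^*)\|_2\le\rho$. Lemma 3.1 with $f=0$ gives (3) for $x'=x_J$. All computations are exact rational linear algebra on numbers of polynomial bit length. ∎

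**Remark 5.2.** Take $b=0$ and let $f$ be a fixed vector supplied after the stream. The same proof estimates $u^\top(A^\top A)^{-1}f$ with error at most $\frac{\epsilon}{\sqrt d}\|(A^\dagger)^\top u\|_2\|(A^\dagger)^\top f\|_2$. In particular, the same amount of memory gives all diagonal entries of $(A^\top A)^{-1}$ within a factor $1\pm\epsilon/\sqrt d$.

*Proof of the upper bound in Theorem 1.2.* Storing $A^\top A$ takes $\widetilde O(d^2)$ bits. Storing $RA$, for a sign matrix $R$ with $O(\gamma^{-2}\log(1/\delta))$ rows, takes $\widetilde O(d/\gamma^2)$ bits and suffices by Lemma 2.2. The columns of this $R$ need not be kept.

If the third term of the minimum is the smallest, then $\sqrt k/d\le\gamma\le1/\sqrt k$, and so $kd\le\sqrt k\,d/\gamma$. Apply Lemma 5.1 with $M=A$, $J=1$ and failure probability $\delta/2$, and answer the query $x$ with $\langle x,F_1(x)\rangle$. ∎

## 6 Conclusion

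For integer rows with $k\ge2$ nonzeros and $\epsilon\le1$, the one-pass memory needed for the $\ell_\infty$ guarantee is $\min\{d^2,\epsilon^{-1}\sqrt k\,d^{3/2}\}$ up to polylogarithmic factors. Our algorithm still uses dense sketches. Because they act only on the sampling error, $\widetilde O(\epsilon^{-1}\sqrt{kd})$ rows are enough.

Three questions remain open. Our running time is polynomial, and we do not claim input-sparsity time. Our algorithm for deletions loses a factor of the condition number, and we do not know whether this is necessary. Finally, Lemma 3.1 needs $\gamma=O(1/\sqrt d)$, so Theorem 1.1 does not cover coordinate errors much larger than those allowed by (2).

## Appendix

**Roadmap.** Appendix A treats tensor product rows and deterministic algorithms. Appendix B treats deletions.

## A Tensor product rows and deterministic algorithms

### A.1 From regression to Gram matrix entries

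**Lemma A.1.** *Let $A_0$ have $d$ columns, at most $d^2$ rows and entries in $\{0,\pm1\}$. Put $G=A_0^\top A_0$, and suppose that $G_{jj}>0$. Let $z\in\{0,\pm1\}^d$ with $z_j=0$, and let $T=4d^5$. Give the rows of $A_0$ response $0$, and append the row $Te_l$ with response $Tz_l$ for every $l\ne j$. The resulting matrix $A$ has full column rank. If $|x'_j-x^*_j|\le\gamma\|Ax^*-b\|_2\|A^\dagger\|$, then*
$$|G_{jj}x'_j+(Gz)_j|\le\tfrac32\gamma\sqrt{G_{jj}}\,\|A_0z\|_2+\tfrac14.$$

*Proof.* Write $\bar x$ for $x$ with coordinate $j$ set to zero. Note that $\sqrt{G_{jj}}\le\|A_0\|\le d^{3/2}$. For every $x$,
$$\sqrt{G_{jj}}\,\|x\|_2\le\|A_0x\|_2+2\|A_0\|\|\bar x\|_2\le(1+2\|A_0\|/T)\|Ax\|_2.$$
Thus $A$ has full column rank and $\|A^\dagger\|\le3/(2\sqrt{G_{jj}})$.

Comparing $x^*$ with the candidate $z$ gives $T\|\bar x^*-z\|_2\le\|Ax^*-b\|_2\le\|A_0z\|_2$. The $j$-th normal equation is $(Gx^*)_j=0$. Therefore
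$$|G_{jj}x^*_j+(Gz)_j|=|(G(z-\bar x^*))_j|\le\|A_0\|^3\sqrt d/T\le1/4.$$
Adding the bound on $G_{jj}|x'_j-x^*_j|$ proves the lemma. ∎

### A.2 Tensor product regression with $\ell_\infty$ guarantee

**Theorem A.2** (Tensor version of Theorem 1.1). *Fix $q\ge2$, and let $d=p^q$ and $\epsilon\in(0,1]$. Suppose that $A$ has full column rank and each row arrives as a tensor product of $q$ vectors in $\mathbb Z^p$. Then (3) can be achieved in one pass with*
$$\widetilde O\big(\min\{d^2,\ \epsilon^{-1}d^{3/2+1/(2q)}\}\big)$$
*bits. For large $p$, meeting (2) on each fixed coordinate with probability $0.9$ requires $\Omega_q(\min\{d^2,\epsilon^{-1}d^{3/2+1/(2q)}\})$ bits, with $n=O(d^2)$.*

The lower bound concerns arbitrary lists of tensor product rows. It is not a claim about full Kronecker products $A_1\otimes A_2$.

*Proof.* The rows have length $p$, so Section 5 gives the upper bound.

For the lower bound, put $\gamma=\epsilon/\sqrt d$, $h=\lfloor p/2\rfloor$, $P=[h]$ and $P'=\{h+1,\dots,2h\}$. Let
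$$\mu=\min\big\{h^{q-1},\ \lfloor1/(3\gamma\sqrt h)\rfloor\big\},$$
which is positive for large $p$. Fix a simple $\mu$-regular bipartite graph between $P^{q-1}$ and $(P')^{q-1}$. For each edge $(\alpha,\beta)$ and each $i\in P$, Alice streams the row
$$(e_{\alpha_1}+e_{\beta_1})\otimes\cdots\otimes(e_{\alpha_{q-1}}+e_{\beta_{q-1}})\otimes\Big(e_i+\sum_{j\in P'}W_{\alpha\beta ij}\,e_j\Big),$$
with independent uniform signs $W_{\alpha\beta ij}$. These $\mu h^q\le d^2$ rows encode $\mu h^{q+1}$ bits.

Column $(\alpha,i)$ has squared norm $\mu$, and column $(\beta,j)$ has squared norm $\mu h$. Their inner product is $W_{\alpha\beta ij}$. Bob applies Lemma A.1 with free coordinate $(\beta,j)$ and $z=e_{(\alpha,i)}$. His rows are multiples of basis vectors, so they are tensor products too. He learns the sign with error at most $\frac32\gamma\mu\sqrt h+\frac14<1$. Lemma 2.5 gives the bound $\Omega(\mu h^{q+1})$, which has the claimed order. ∎

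### A.3 Randomness is necessary

**Theorem A.3.** *For $\epsilon\le1/3$, a deterministic one-pass algorithm that achieves (2) for rows with at most two nonzeros needs $\Omega(d^2)$ bits, with $n=O(d^2)$.*

*Proof.* Use one block of Section 4.1, with $s=1$ and $\ell=\lfloor d/2\rfloor$. A greedy packing gives $2^{\Omega(\ell^2)}$ sign matrices, any two of which differ in at least $\ell^2/4$ entries. Suppose that two of them, $W$ and $W'$, lead to the same memory state.

Choose a column $j$ in which they differ at least $\ell/4$ times. Let $z$ equal $(W-W')e_j/2$ on the first $\ell$ coordinates and zero elsewhere. Then $\|z\|_2^2\ge\max\{1,\ell/4\}$. Append the rows of Lemma A.1, with free coordinate $\ell+j$, to both streams. The outputs coincide.

In both streams the relevant diagonal entry is $\ell$, and $\|A_0z\|_2=\sqrt\ell\,\|z\|_2$. The two values of $(Gz)_{\ell+j}$ differ by $2\|z\|_2^2$. Hence
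$$2\|z\|_2^2\le\frac{3\epsilon\ell}{\sqrt d}\|z\|_2+\frac12\le\sqrt2\,\|z\|_2^2+\frac12,$$
which contradicts $\|z\|_2\ge1$. All the matrices therefore lead to distinct states. ∎

## B Row deletions

Rows now carry indices in $[n]$. An update either inserts a row and its response at an unused index, or deletes one, quoting its index and contents. The pair $(A,b)$ consists of the rows present at the end, with zeros at unused indices.

**Theorem B.1.** *Let the rows have length $k\le d$, and let $\epsilon\in(0,1]$. Suppose that the final matrix has full column rank and satisfies $\|A\|_F\|A^\dagger\|\le\kappa\sqrt d$ for a known $\kappa$. Then (3) can be achieved in one pass with $\widetilde O(\min\{d^2,\epsilon^{-1}\kappa\sqrt k\,d^{3/2}\})$ bits.*

Any upper bound on the condition number is a valid $\kappa$. For constant $\kappa\ge2$ and $k\ge2$, the bound is nearly tight by Theorem 1.1.

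*Proof.* If $\kappa\sqrt k\ge\epsilon\sqrt d$, maintain $A^\top A$ and $A^\top b$. Otherwise put $\gamma=\epsilon/(150\sqrt d)$, so that $\kappa\sqrt k\le1/\gamma$. Let $L$ be an even integer that is a sufficiently large multiple of $\log(n/\delta)$.

*Factorization.* Let $\sigma$ be the power of two with $\sigma\le\|A\|_F/(\kappa\sqrt d)<2\sigma$. We run all $O(\log n)$ possible values in parallel, and maintain $\|A\|_F^2$ exactly to select the right one. Take $B=\sigma I$ and $\widetilde\phi_t=\phi_t=a_t/\sigma$. Then $\|By\|_2\le\|Ay\|_2$ and $\|\Phi\|_F^2\le\Lambda:=4\kappa^2d$.

*Maintaining a sample.* The probability $p_t$ now depends only on row $t$, and it is a power of two that is at least $1/n$. We sample the row by comparing $p_t$ with an $L$-wise independent hash of $t$. The weight $w_t$ can thus be recomputed at a deletion, and $Y$ can be updated by subtraction.

To store the sampled rows, split each description into $O(k)$ words, including a word equal to $1$ that marks the row as present. View the words as elements of a prime field of size $n^{O(1)}$ that is larger than $n$. For each word position, maintain
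$$\sum_{t\text{ sampled}}\operatorname{word}_t\cdot t^i,\qquad0\le i<2\lceil n_0\rceil,$$
and also maintain the number of sampled rows. If this number is at most $n_0$ at the end, Reed–Solomon syndrome decoding recovers the sample. This takes $\widetilde O(kn_0)$ bits.

*Oracles.* Take $\eta^2=\gamma\kappa\sqrt k$ and $m=\lceil600L\eta^2/\gamma^2\rceil$. Lemma 3.4 gives independent $(\gamma,e^{-\Omega(L)})$-oracles for $(A,[A\ \ b])$. Each takes $\widetilde O(k\Lambda/\eta^2+md)=\widetilde O(\kappa\sqrt k\,d/\gamma)$ bits.

*Preconditioner.* Maintain $L$ further independent samples with parameter $\eta_0=c/\sqrt L$, for a small constant $c$. They take $\widetilde O(\kappa^2kd)$ bits, which is within the bound because $\kappa\sqrt k\le1/\gamma$.

Let $y_t=(A^\top A)^{-1/2}a_t$, so that $\|y_t\|_2\le\|\phi_t\|_2$. For one sample, put $Z=\sum_t(w_t-1)y_ty_t^\top$. Under full independence, Lemma 2.3 applies with $\nu=\eta_0^2$. Integrating its tail gives, for an absolute constant $C$,
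$$\mathbb E\operatorname{tr}Z^L\le2d^2\big(C(\eta_0\sqrt L+\eta_0^2L)\big)^L\le2d^2\,4^{-L}.$$
This moment is the same under $L$-wise independence. By Markov's inequality, all $L$ samples satisfy $\|Z\|\le1/2$, except with probability $2Ld^22^{-L}$. Let $H=\sum_tw_ta_ta_t^\top$ for any surviving sample.

*Starting point.* Let $r=Ax^*-b$. Since $\sum_tr_ty_t=0$, the vector $g=\sum_tw_tr_ty_t$ has $\mathbb E\|g\|_2^2\le\eta_0^2\rho^2\le\rho^2$. Call a sample *good* if it survives and $\|g\|_2^2\le10\rho^2$. Each sample is good with probability at least $0.8$. So more than $L/2$ are good, except with probability $e^{-\Omega(L)}$.

Each surviving sample has a weighted least-squares solution $\widehat x$, and $\|A(\widehat x-x^*)\|_2=\|(I+Z)^{-1}g\|_2\le2\|g\|_2$. For a good sample, this gives $\|H^{1/2}(\widehat x-x^*)\|_2\le8\rho$.

Measure distances in the norm $\|H^{1/2}\cdot\|_2$. Let $x_0$ be the candidate at the center of the smallest ball that contains more than $L/2$ candidates. This ball has radius at most $16\rho$ and contains a good candidate. Hence $\|H^{1/2}(x_0-x^*)\|_2\le24\rho$. The pair $(H,x_0)$ is independent of the oracles, and Lemma 3.1 completes the proof. ∎

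## References

- [Ach03] D. Achlioptas. Database-friendly random projections: Johnson–Lindenstrauss with binary coins. *J. Comput. Syst. Sci.*, 2003.
- [ACK+16] A. Andoni, J. Chen, R. Krauthgamer, B. Qin, D. P. Woodruff and Q. Zhang. On sketching quadratic forms. *ITCS*, 2016. arXiv:1511.06099.
- [CGP+18] T. Chu, Y. Gao, R. Peng, S. Sachdeva, S. Sawlani and J. Wang. Graph sparsification, spectral sketches, and faster resistance computation, via short cycle decompositions. *FOCS*, 2018.
- [CMP16] M. B. Cohen, C. Musco and J. Pachocki. Online row sampling. *APPROX*, 2016.
- [DGL+25] M. Ding, A. Garces, J. Li, H. Lin, J. Nelson, V. Shah and D. P. Woodruff. Space complexity of minimum cut problems in single-pass streams. *ITCS*, 2025. arXiv:2412.01143.
- [GKP+26] G. Goranci, R. Kyng, M. Probst Gutenberg, Y. Zhao and G. Zöcklein. An online sparsification algorithm from the book. arXiv:2607.23098, 2026.
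- [JS18] A. Jambulapati and A. Sidford. Efficient $\widetilde O(n/\epsilon)$ spectral sketches for the Laplacian and its pseudoinverse. *SODA*, 2018.
- [KNR99] I. Kremer, N. Nisan and D. Ron. On randomized one-round communication complexity. *Computational Complexity*, 1999.
- [LWZ25] L. C. Lau, R. Wang and H. Zhou. Spectral sparsification by deterministic discrepancy walk. *SOSA*, 2025. arXiv:2408.06146.
- [PSW17] E. Price, Z. Song and D. P. Woodruff. Fast regression with an $\ell_\infty$ guarantee. *ICALP*, 2017. arXiv:1705.10723.
- [PW16] M. Pilanci and M. J. Wainwright. Iterative Hessian sketch: fast and accurate solution approximation for constrained least-squares. *JMLR*, 2016.
- [SY21] Z. Song and Z. Yu. Oblivious sketching-based central path method for linear programming. *ICML*, 2021.
- [SYYZ23] Z. Song, M. Ye, J. Yin and L. Zhang. A nearly-optimal bound for fast regression with $\ell_\infty$ guarantee. *ICML*, 2023. arXiv:2302.00248.
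- [Tro11] J. A. Tropp. Freedman's inequality for matrix martingales. *Electron. Commun. Probab.*, 2011.
- [Ver18] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
- [WY22] D. P. Woodruff and T. Yasuda. High-dimensional geometric streaming in polynomial space. *FOCS*, 2022.
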